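\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools,enumerate}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ox}{{\mathring{x}}}
\newcommand{\tx}{{\tilde{x}}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\gm}{\mathbin{\#_s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

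\title{\LARGE \bf Ellipsoidal Reachable Sets Via Convex Control\\ of the Embedding System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled embedding system overapproximates the reachable set of a nonlinear system for every choice of a virtual input, the \emph{hypercontrol}, which steers the shape of the set. This input has so far been chosen by fixed rules or by local search. We show that for ellipsoids it can be optimized globally, up to a universal constant. We assume that the dynamics are enclosed symmetrically around their linearization, with monotone, log-convex and superlinear radii. Every polynomial system has such an enclosure, and for quadratic systems the usual interval Jacobian is one. We give a feedback transformation under which volume minimization and safety verification are convex optimal control problems. The transformed embedding dominates every other hypercontrol for the same enclosure, once the initial set is shrunk by any factor above $\pi/2$ and the disturbance by its square. This holds in every dimension and for every horizon. It yields a $(\pi/2+\eps)$-approximation of the largest certifiable initial radius for polynomial systems of fixed degree. The running time is polynomial in the dimension, the horizon, $1/\eps$, and a bound on the data and on the thinness of the competing ellipsoids. Any factor below $\pi/2$ is NP-hard, already for quadratic systems. We also give a coordinate-free form of the convexity for undisturbed polynomial systems.
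\end{abstract}

\section{INTRODUCTION}

To prove that an uncertain system is safe, it suffices to find a tube of simple sets which contains all of its trajectories and avoids the unsafe states. Whether such a proof succeeds depends heavily on how the shape of the sets changes over time.

For linear systems, the choice of shape is well understood. Ellipsoidal tubes solve matrix differential equations with free scalar weights, and suitable weights make them touch the reachable set~\cite{KV}. For a linear system with a \emph{fixed} uncertainty set, quadratic certificates are described by differential linear matrix inequalities, which are convex~\cite{Seiler}.

For nonlinear systems the uncertainty set is not fixed. The linearization error depends on the tube, and the tube depends on the linearization error. Methods based on logarithmic norms break this loop by freezing the shape, either throughout~\cite{MA} or on successive segments~\cite{Fan}. Methods which optimize the whole tube lead to nonconvex programs, treated by alternation or other local methods~\cite{Tobenkin,Houska,Jaffar}.

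Harapanahalli and Coogan~\cite{HC} turned the choice of shape into a control problem. Their \emph{parametopes} are sets cut out by parameterized constraints. The parameters may follow any dynamics, provided that an offset grows fast enough to compensate. They proposed the adjoint of the linearization as a feedback, and left open the synthesis of policies that limit the growth of the set. In~\cite{HC2} they named this input the \emph{hypercontrol} and optimized it for norm balls by iterative LQR. The improvements over the adjoint were large, but the method is local, and it gives no bound on the distance to the best hypercontrol. To our knowledge, no polynomial-time method with such a bound was known for these embeddings.

\paragraph*{Contributions}
We solve this synthesis problem for ellipsoids, up to the best constant attainable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We work with \emph{admissible enclosures} of the dynamics (Definition~\ref{def:enc}), which for quadratic systems include the interval mixed Jacobian used in~\cite{HC,HC2}.

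In Theorem~\ref{thm:main}, we add a Riccati correction with new inputs $u$ to the adjoint feedback. The resulting ellipsoid is log-convex in $u$, although the nonlinear loop above remains closed. Moreover, the tube of any hypercontrol is dominated by one of these tubes, after shrinking the initial set by any factor above $\pi/2$ and the disturbance by its square. The largest certifiable initial radius is thus within $\pi/2$ of the value of a convex program (Corollary~\ref{cor:global}).

Theorem~\ref{thm:alg} gives an algorithm for polynomial radii of fixed degree. It is polynomial in the dimension, the horizon, and a bound $\kappa$ on the data, and it competes with all tubes whose semi-axes are at least $\kappa^{-1/2}$. Theorem~\ref{thm:hard} shows that improving on $\pi/2$ is NP-hard. It also shows that with exact offsets in place of an enclosure, even a factor polynomial in the dimension is NP-hard for cubic systems. Theorem~\ref{thm:complex} finds the same convexity without intervals, for undisturbed polynomial systems.

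All approximation guarantees compare with the best ellipsoidal tube passing a stated test, and not with the true reachable set.

\subsection{Notations}

Let $|\cdot|$ be the Euclidean norm, $\bfe_i$ the standard basis, $\preceq$ the semidefinite order, and $\sym X=(X+X^T)/2$. For $Q\succ0$, let $\calE(Q)=\{x : x^TQ^{-1}x\le1\}$. For $s\in(0,1)$, the \emph{geometric mean} of $X,Y\succ0$ is
\[
X\gm Y=X^{1/2}(X^{-1/2}YX^{-1/2})^sX^{1/2},
\]
extended to $X,Y\succeq0$ by decreasing limits. We use the following standard facts~\cite{KuboAndo,Bhatia}.
\begin{itemize}
\item[(M1)] The mean is monotone in both arguments, $X\gm X=X$, $(aX)\gm(bY)=a^{1-s}b^s\,X\gm Y$ for $a,b\ge0$, and
\[
(X+X')\gm(Y+Y')\succeq X\gm Y+X'\gm Y'.
\]
\item[(M2)] On positive definite pairs it is smooth, and it commutes with inversion and with invertible congruences.
\item[(M3)] $z^T(X\gm Y)z\le(z^TXz)^{1-s}(z^TYz)^s$ for every $z$, and $\det(X\gm Y)=(\det X)^{1-s}(\det Y)^s$.
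\end{itemize}

\section{EXPOSITION: A PLANAR SYSTEM}

We first illustrate the problem and its solution on
\[
\dot x_1=-x_1,\qquad \dot x_2=-3x_2+x_1^2,\qquad |x(0)|\le\delta,
\]
with the origin as nominal trajectory. If $|x_1|\le\beta_1$ on the current set, the only uncertain entry of the Jacobian ranges over $[-2\beta_1,2\beta_1]$.

\subsection{The Adjoint Feedback Can Escape}

For the set $\{|\alpha x|\le\rho\}$, the adjoint feedback gives $\alpha=\operatorname{diag}(e^t,e^{3t})$, so $\beta_1=\rho e^{-t}$. The offset rule of~\cite[Sec.~IV-B]{HC} then reads $\dot\rho=e^t\rho^2$, which escapes at time $\log(1+1/\delta)$. On a horizon $T$, the adjoint therefore handles only $\delta<1/(e^T-1)$.

The constant disc passes the same test for all time if $2z_1^2+6z_2^2\ge4\delta|z_1z_2|$ for every $z$, that is, if $\delta\le\sqrt3$. Thus the hypercontrol can change the certifiable radius by a factor exponential in $T$.

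\subsection{Logarithmic Coordinates}

For an ellipse $\calE(\operatorname{diag}(q_1,q_2))$, the uncertain entry can be paid for by enlarging either axis. Dividing the cost with a weight $e^{u}$ gives
\[
\dot q_1=-2q_1+2e^{-u}q_1^{5/2},\qquad \dot q_2=-6q_2+2e^{u}q_1^{1/2}.
\]
In the variables $p_i=\log q_i$, this becomes
\[
\dot p_1=-2+2e^{3p_1/2-u},\qquad \dot p_2=-6+2e^{p_1/2-p_2+u}.
\]
The system is cooperative and its right-hand side is convex in $(p,u)$. Hence $p(t)$ is a convex function of the input signal~\cite{RB}.

A general linearization rotates the ellipsoid, so entrywise logarithms are not available. The matrix geometric mean will take their place.

\section{GENERAL THEORY: CONVEX HYPERCONTROL}

\subsection{Enclosures and Certified Tubes}

Consider $\dot x=f(x,w)$ on $[0,T]$, where $x\in\R^n$, $f$ is $C^1$, and $w(t)\in\sigma\calW$. Here $\calW=[-1,1]^p$, and $\sigma>0$ is the \emph{disturbance level}. Let $\ox$ be a trajectory for $w=0$. The error $\tx=x-\ox$ has the vector field
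\[
F(t,\tx,w)=f(\ox(t)+\tx,w)-f(\ox(t),0),
\]
with linearization $A(t)=\frac{\partial f}{\partial x}(\ox(t),0)$.

\begin{definition}\label{def:enc}
An \emph{enclosure} consists of $m$ channels, each of \emph{slope} or \emph{additive} type, with matrices $B_\ell,C_\ell$ and radii $r_\ell(t,Q,\sigma)\ge0$. For all $\tx\in\calE(Q)$ and $w\in\sigma\calW$, it must satisfy
\begin{equation}\label{eq:enc}
F(t,\tx,w)=A(t)\tx+\textstyle\sum_\ell B_\ell d_\ell
\end{equation}
for some $d_\ell$ with $|d_\ell|\le r_\ell|C_\ell\tx|$ (slope) or $|d_\ell|\le r_\ell$ (additive). It is \emph{admissible} if each $r_\ell$ is continuous, is locally Lipschitz in $Q$ uniformly in $t$, and satisfies:
\begin{itemize}
\item[(R1)] (Monotone) $r_\ell$ is nondecreasing in $Q$ and $\sigma$.
\item[(R2)] (Log-convex) $r_\ell(t,Q_0\gm Q_1,\sigma_0^{1-s}\sigma_1^s)$ is at most $r_\ell(t,Q_0,\sigma_0)^{1-s}\,r_\ell(t,Q_1,\sigma_1)^s$.
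\item[(R3)] (Superlinear) For $\lambda\in(0,1]$, $r_\ell(t,\lambda^2Q,\lambda^2\sigma)$ is at most $\lambda\, r_\ell(t,Q,\sigma)$ (slope) or $\lambda^2r_\ell(t,Q,\sigma)$ (additive).
\end{itemize}
\end{definition}

\begin{example}\label{ex:enc}
Let $\beta_k=\sqrt{Q_{kk}}$ be the half-widths of the bounding box of $\calE(Q)$. By (M3) and H\"older's inequality, every polynomial in $(\beta,\sigma)$ with nonnegative coefficients satisfies (R1) and (R2). Give each $\beta_k$ weight $1$ and $\sigma$ weight $2$. Then (R3) holds if every monomial has weight at least $1$ (slope) or $2$ (additive). We call such radii \emph{polynomial}.
\begin{enumerate}[i.]
\item (Polynomial systems) Expand
\[
\tfrac{\partial F_i}{\partial \tx_j}(t,\tx,0)-A_{ij}(t)=\textstyle\sum_{|a|\ge1}c_{ija}(t)\tx^a .
\]
By the mean value theorem, the slope channels $B=\bfe_i$, $C=\bfe_j^T$, $r_{ij}=\sum_a|c_{ija}|\beta^a$ enclose $F(t,\tx,0)$. Each monomial $c\,\tx^aw^b$ of $F_i$ with $|b|\ge1$ contributes $|c|\beta^a\sigma^{|b|}$ to the radius of an additive channel with $B=\bfe_i$. The mixed Jacobian~\cite{HCLDI} allows us to keep in $r_{ij}$ only the monomials in $\beta_1,\dots,\beta_j$.
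\item (Quadratic systems) If $f$ is quadratic, its Jacobian is affine, so $[A_{ij}-r_{ij},A_{ij}+r_{ij}]$ is the exact range of the entry. The slope channels are then precisely the smallest interval Jacobian, or interval mixed Jacobian, on the bounding box.
\item (Smooth systems) Suppose $\dot x=f(x)+Bw$ with $|\partial_j\partial_kf_i|\le H_{ijk}$. One may use the slope radii $\sum_kH_{ijk}\beta_k$, or the additive Taylor remainders $\frac12\sum_{j,k}H_{ijk}\beta_j\beta_k$, together with the disturbance channels. For soundness, the bounds $H_{ijk}$ need only hold on the tube in question.
\end{enumerate}
\end{example}

A \emph{tube} is an absolutely continuous curve $Q(t)\succ0$ on $[0,T]$, representing the sets $\ox(t)+\calE(Q(t))$. The parametope $\{|\alpha\tx|^2\le y\}$ of~\cite{HC} corresponds to $Q=y(\alpha^T\alpha)^{-1}$. With $z=Q^{-1}\tx$, the facet inequality of~\cite[Thm.~1]{HC} becomes
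\begin{equation}\label{eq:facet}
2z^TF(t,\tx,w)\le z^T\dot Qz,\qquad \tx\in\partial\calE(Q),\ w\in\sigma\calW .
\end{equation}

If \eqref{eq:facet} holds for a.e.\ $t$, then no trajectory leaves the tube. We recall the reason. Let $\rho^2=\tx^TQ^{-1}\tx$ along a trajectory. While $1\le\rho\le2$, applying \eqref{eq:facet} at $\tx/\rho$ gives
\[
\tfrac{d}{dt}\rho^2\le2z^T\big(F(t,\tx,w)-\rho F(t,\tx/\rho,w)\big)\le c(\rho^2-1)
\]
for a constant $c$, and Gr\"onwall's lemma applies.

Set $\calL Q=\dot Q-AQ-QA^T$ and $M_\ell=B_\ell B_\ell^T$. Set $N_\ell(Q)=QC_\ell^TC_\ell Q$ for slope channels and $N_\ell(Q)=Q$ for additive channels. Requiring \eqref{eq:facet} for all $d_\ell$ allowed in \eqref{eq:enc}, and using homogeneity in $z$, gives the following condition.

\begin{definition}
A tube is \emph{certified} at level $\sigma$ if for a.e.\ $t$ and every $z\in\R^n$,
\begin{equation}\label{eq:cert}
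z^T(\calL Q)z\ge2\sum_\ell r_\ell(t,Q,\sigma)\sqrt{z^TM_\ell z\cdot z^TN_\ell(Q)z}.
\end{equation}
\end{definition}

Every hypercontrol $\dot\alpha=U$ keeping $\alpha$ invertible, with every offset rule valid for the enclosure, produces a certified tube. This includes hypercontrols that use knowledge of the whole horizon. Conversely, every certified tube arises in this way, with $\alpha=Q^{-1/2}$ and $y=1$. Optimizing the hypercontrol therefore means optimizing over certified tubes.

\subsection{The Riccati Embedding}

For $u\in\R^m$, define
\[
R(t,Q,\sigma,u)=\sum_\ell r_\ell(t,Q,\sigma)\big(e^{u_\ell}M_\ell+e^{-u_\ell}N_\ell(Q)\big).
\]
The \emph{Riccati embedding}, with bounded measurable input $u$, is
\begin{equation}\label{eq:ric}
\dot Q=AQ+QA^T+R(t,Q,\sigma,u(t)).
\end{equation}
In the variables of~\cite{HC}, it is realized by $y\equiv1$ and the feedback
\begin{equation}\label{eq:fb}
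\dot\alpha=-\alpha A-\tfrac12\,\alpha R\,\alpha^T\alpha .
\end{equation}
The first term is the adjoint feedback. Evaluating the second requires no enumeration of the corners of an interval matrix.

\begin{theorem}[Convex hypercontrol]\label{thm:main}
Fix an admissible enclosure.
\begin{enumerate}[i)]
\item (Soundness) Every solution of \eqref{eq:ric} on $[0,T]$ with $Q(0)\succ0$ is a certified tube.
\item (Convexity) Let $Q_0,Q_1$ be such solutions, with levels $\sigma_0,\sigma_1$ and inputs $u_0,u_1$. The solution $Q$ with
\begin{gather*}
u=(1-s)u_0+su_1,\qquad \sigma=\sigma_0^{1-s}\sigma_1^s,\\
Q(0)=Q_0(0)\gm Q_1(0)
\end{gather*}
exists on $[0,T]$, and $Q(t)\preceq Q_0(t)\gm Q_1(t)$ for all $t$.
\item (Domination) Let $\bar Q$ be any certified tube at level $\bar\sigma$, and let $0<\theta<2/\pi$. There is a bounded measurable $u$ such that the solution with $Q(0)=\theta^2\bar Q(0)$ and $\sigma=\theta^2\bar\sigma$ exists on $[0,T]$ and satisfies
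\[
\calE(Q(t))\subseteq\tfrac2\pi\,\calE(\bar Q(t))\quad\text{for all }t\in[0,T].
\]
\end{enumerate}
\end{theorem}

The loss in iii) is paid once and does not compound over time, since shrinking a tube also shrinks the nonlinearity that it has to absorb. We prepare the proof with three lemmas.

\begin{lemma}[Comparison]\label{lem:comp}
Let $u$ be bounded and measurable, let $\gamma\ge0$, and let $\hat Q$ be a tube with $\calL\hat Q\succeq R(t,\hat Q,\sigma,u)+\gamma\bfI$ a.e. If $0\prec Q(0)\preceq\hat Q(0)$, then the solution of $\calL Q=R(t,Q,\sigma,u)+\gamma\bfI$ exists on $[0,T]$ and satisfies $0\prec Q\preceq\hat Q$.
\end{lemma}

\begin{proof}
Work on a compact interval $[0,t_1]$ on which $Q\succ0$ exists, and suppress $t,\sigma,u$. Let $Y=\hat Q-Q$ and $\nu=\max\{0,-\lambda_{\min}(Y)\}$. Then
\begin{align*}
R(\hat Q)-R(Q)={}&\textstyle\sum_\ell\big(r_\ell(\hat Q)-r_\ell(Q)\big)\big(e^{u_\ell}M_\ell+e^{-u_\ell}N_\ell(\hat Q)\big)\\
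&+\textstyle\sum_\ell r_\ell(Q)e^{-u_\ell}\big(N_\ell(\hat Q)-N_\ell(Q)\big).
\end{align*}
By (R1) and the Lipschitz property, $r_\ell(Q)\le r_\ell(\hat Q+\nu\bfI)\le r_\ell(\hat Q)+c\nu$. So the first sum is $\succeq-c'\nu\bfI$. For symmetric $K$,
\[
\hat QK\hat Q-QKQ=\sym\big((\hat Q+Q)KY\big).
\]
Hence $\dot Y\succeq\tilde AY+Y\tilde A^T-c'\nu\bfI$ for a bounded matrix function $\tilde A$. Variation of constants and $Y(0)\succeq0$ give $\nu(t)\le c''\int_0^t\nu$, so $\nu\equiv0$.

Also, $\calL Q\succeq0$ gives $Q(t)\succeq\Phi(t)Q(0)\Phi(t)^T$, where $\Phi$ is the transition matrix of $A$. Thus $Q$ remains in a compact subset of the positive definite cone, and it extends to $[0,T]$.
\end{proof}

The next lemma is the source of the convexity.

\begin{lemma}[Means of tubes]\label{lem:mean}
In the setting of Theorem~\ref{thm:main}~ii), the tube $\hat Q=Q_0\gm Q_1$ satisfies $\calL\hat Q\succeq R(t,\hat Q,\sigma,u)$ a.e.
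\end{lemma}

\begin{proof}
Fix $t$, and let $\calD[\cdot,\cdot]$ be the derivative of $\gm$ at $(Q_0,Q_1)$, a linear map of the pair. Differentiating the invariance under congruence by $e^{\tau A}$ at $\tau=0$ gives
\[
\calD[AQ_0+Q_0A^T,\,AQ_1+Q_1A^T]=A\hat Q+\hat QA^T .
\]
Therefore $\calL\hat Q=\calD[\calL Q_0,\calL Q_1]$, whatever $A$ is.

Let $a_0,a_1\ge0$ and $a=a_0^{1-s}a_1^s$. For $X_0,X_1\succeq0$ and $\tau\ge0$, (M1) gives
\[
(Q_0+\tau X_0)\gm(Q_1+\tau X_1)\succeq\hat Q+\tau\,X_0\gm X_1,
\]
so $\calD[X_0,X_1]\succeq X_0\gm X_1$. In particular, for $M\succeq0$,
\begin{equation}\label{eq:D1}
\calD[a_0M,a_1M]\succeq aM,\qquad \calD[a_0Q_0,a_1Q_1]\succeq a\hat Q .
\end{equation}
For $K\succeq0$, applying (M1) to the inverses and using (M2) gives
\[
(Q_0^{-1}+\tau a_0K)^{-1}\gm(Q_1^{-1}+\tau a_1K)^{-1}\preceq(\hat Q^{-1}+\tau aK)^{-1},
\]
with equality at $\tau=0$. Differentiating there,
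\begin{equation}\label{eq:D2}
\calD[a_0Q_0KQ_0,\,a_1Q_1KQ_1]\succeq a\,\hat QK\hat Q .
\end{equation}
The pair $(\calL Q_0,\calL Q_1)$ is a sum of pairs of the three kinds in \eqref{eq:D1} and \eqref{eq:D2}, with $a_i=r_\ell(t,Q_i,\sigma_i)e^{\pm u_{i,\ell}}$. By (R2), $a\ge r_\ell(t,\hat Q,\sigma)e^{\pm u_\ell}$. Summing proves the claim.
\end{proof}

The last lemma is a form of the matrix cube theorem of Ben-Tal and Nemirovski~\cite{BN,BNR}. We include their Gaussian argument for completeness.

\begin{lemma}[Multipliers]\label{lem:cube}
Let $X$ be symmetric, $M_\ell,N_\ell\succeq0$ and $\rho_\ell\ge0$. Suppose that
$z^TXz\ge2\sum_\ell\rho_\ell\sqrt{z^TM_\ell z\cdot z^TN_\ell z}$ for all $z$. Then for every $\gamma>0$ there is $u\in\R^m$ with
\[
X+\gamma\bfI\succ\tfrac2\pi\textstyle\sum_\ell\rho_\ell(e^{u_\ell}M_\ell+e^{-u_\ell}N_\ell).
\]
\end{lemma}

\begin{proof}
The matrices which strictly dominate the right-hand side for some $u$ form an open, convex, upward closed set. If $X+\gamma\bfI$ is outside this set, separation gives $Z\succeq0$, $Z\ne0$, with
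\begin{equation}\label{eq:sep}
\tr Z(X+\gamma\bfI)\le\tfrac4\pi\textstyle\sum_\ell\rho_\ell\sqrt{\tr ZM_\ell\cdot\tr ZN_\ell}.
\end{equation}
Let $z$ be a centered Gaussian vector with covariance $Z$. Standard jointly Gaussian variables $g,g'$ with correlation $c$ satisfy
\[
\mathbb E|gg'|=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big)\ge\tfrac2\pi .
\]
Write $M_\ell=\sum_ia_ia_i^T$ and $N_\ell=\sum_jb_jb_j^T$. Then $\sqrt{z^TM_\ell z\cdot z^TN_\ell z}$ is the Frobenius norm of the matrix with entries $|a_i^Tz||b_j^Tz|$. By Jensen's inequality, its expectation is at least $\frac2\pi\sqrt{\tr ZM_\ell\cdot\tr ZN_\ell}$. So the hypothesis makes $\tr ZX$ at least the right-hand side of \eqref{eq:sep}, contradicting $\gamma\tr Z>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part i) follows from $e^ua+e^{-u}b\ge2\sqrt{ab}$. Part ii) follows from Lemmas~\ref{lem:comp} and~\ref{lem:mean}.

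For iii), write $\theta=\frac2\pi e^{-\eps}$ and set
\[
\lambda(t)=\theta e^{\eps t/T}\le\tfrac2\pi,\qquad \hat Q=\lambda^2\bar Q,\qquad X=\lambda^2\calL\bar Q .
\]
Then $\calL\hat Q=X+(2\eps/T)\hat Q$. Choose $\gamma>0$ such that $(2\eps/T)\hat Q\succeq3\gamma\bfI$ on $[0,T]$.

Multiplying \eqref{eq:cert} by $\lambda^2$ shows that for a.e.\ $t$, $X$ satisfies the hypothesis of Lemma~\ref{lem:cube} with $N_\ell=N_\ell(\hat Q)$. Here $\rho_\ell=r_\ell(t,\bar Q,\bar\sigma)$ for slope channels and $\rho_\ell=\lambda\,r_\ell(t,\bar Q,\bar\sigma)$ for additive channels. In both cases, (R1) and (R3) give
\[
r_\ell(t,\hat Q,\sigma)\le r_\ell(t,\lambda^2\bar Q,\lambda^2\bar\sigma)\le\lambda\rho_\ell\le\tfrac2\pi\rho_\ell .
\]
Hence $R(t,\hat Q,\sigma,u)\prec X+\gamma\bfI$ for a nonempty open set of $u$. Let $u(t)$ be the first such vector in a fixed enumeration of $\mathbb Q^m$. This choice is measurable.

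Now clip each coordinate of $u$ to $[-b,b]$. This increases $R$ by at most $e^{-b}R(t,\hat Q,\sigma,0)$, which is $\preceq\gamma\bfI$ for large $b$. For the clipped input,
\begin{equation}\label{eq:slack}
\calL\hat Q\succeq R(t,\hat Q,\sigma,u(t))+\gamma\bfI\quad\text{a.e.}
\end{equation}
Dropping $\gamma\bfI$ and applying Lemma~\ref{lem:comp} gives $Q\preceq\hat Q\preceq(2/\pi)^2\bar Q$.
\end{proof}

\begin{remark}[Connections to the literature]
Several ingredients have a long history.
\begin{enumerate}[i)]
\item Splitting a product with a free weight, as in $R$, is classical in robust control~\cite{Petersen} and in ellipsoidal calculus~\cite{KV}. Such weights are optimized as inputs for nonlinear systems in~\cite{Houska}. By Lemma~\ref{lem:comp}, \eqref{eq:ric} loses nothing against tubes certified by bounded weights of this form.
\item Convexity in logarithmic scalings is known for the norm of a fixed matrix~\cite{SO}. Convexity along geometric means is developed in~\cite{Sra}, and it is used in~\cite{Kawan} to optimize metrics on a fixed invariant set.
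\item Theorem~\ref{thm:main}~ii) is a matrix counterpart of the convex-monotone property in~\cite{RB}.
\end{enumerate}
What is new is that convexity survives when the uncertainty is generated by the tube itself, and that the pointwise constant of~\cite{BN} then bounds the loss against every hypercontrol.
\end{remark}

\subsection{Global Optimality}

Fix an initial shape $\Sigma\succ0$ and a continuous specification $S(t)\succ0$. Call a radius $\delta$ \emph{certifiable} if some tube certified at level $\delta^2$ satisfies
\begin{equation}\label{eq:spec}
Q(0)=\delta^2\Sigma,\qquad Q(t)\preceq S(t)\ \text{ on }[0,T].
\end{equation}
Let $\delta^\star$ be the supremum of the certifiable radii. Without disturbances, it measures the largest initial set that any hypercontrol can prove safe with the given enclosure.

\begin{corollary}[Global optimality]\label{cor:global}
Fix an admissible enclosure, and consider \eqref{eq:ric} with $Q(0)=\delta^2\Sigma$.
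\begin{enumerate}[i)]
\item The triples $(\log\delta,\log\sigma,u)$ whose solution exists on $[0,T]$ form a convex set. On it, $\log\det Q(t)$, $\log z^TQ(t)z$ for $z\neq0$, and $\int_0^T\operatorname{vol}\calE(Q(t))\,dt$ are convex.
\item Maximizing $\log\delta$ subject to \eqref{eq:ric}, \eqref{eq:spec} and $\sigma=\delta^2$ is a convex program. Its supremal radius lies in $[\frac2\pi\delta^\star,\delta^\star]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part i) follows from Theorem~\ref{thm:main}~ii) and (M3), since the volume is a constant times $\exp(\frac12\log\det Q)$. The constraint $Q(t)\preceq S(t)$ is a family of upper bounds on $\log z^TQ(t)z$, so it is convex. The bounds in ii) follow from Theorem~\ref{thm:main}~i) and~iii).
\end{proof}

\begin{remark}[Stationarity is sufficient]
Suppose the radii are polynomial, and minimize $\log\det Q(T)$ for fixed $\delta,\sigma$. Let $\Lambda(t)$ be the costate of \eqref{eq:ric} with $\Lambda(T)=Q(T)^{-1}$. The gradient with respect to $u_\ell(t)$ is
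\[
r_\ell\big(e^{u_\ell}\tr\Lambda M_\ell-e^{-u_\ell}\tr\Lambda N_\ell(Q)\big).
\]
By Corollary~\ref{cor:global}, an input at which it vanishes is a global minimizer over $u$. A local method such as that of~\cite{HC2}, run on $u$ in place of $U$, thus meets no spurious stationary points.
\end{remark}

\begin{remark}[Higher order adjoints]
For an undisturbed polynomial system, the monomials $\zeta=(\tx^a)_{1\le|a|\le d}$ obey a polynomial equation whose linear part is the truncated Carleman matrix. An ellipsoid in $\zeta$ is a parametope of degree $2d$ in $\tx$. Theorem~\ref{thm:main} applies to the lifted system, where the first term of \eqref{eq:fb} cancels the dynamics through order $d$. Cancellations of this kind were suggested in~\cite[Sec.~V]{HC}.
\end{remark}

\section{COMPLEXITY: THE THRESHOLD $\pi/2$}

In this section, the radii are polynomial of a fixed degree, $T\ge1$, and $\kappa\ge2$ bounds the data as follows.
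\begin{itemize}
\item $A(t)$, $S(t)$ and the coefficients of the radii are bounded by $\kappa$ and are $\kappa$-Lipschitz in $t$. They can be evaluated to accuracy $h$ in time polynomial in $1/h$ and the input length.
\item $B_\ell,C_\ell,\Sigma$ are rational with norm at most $\kappa$, and $\Sigma,S(t)\succeq\kappa^{-1}\bfI$.
\end{itemize}
Let $\delta^\star_\kappa\le\delta^\star$ be defined like $\delta^\star$, but using only tubes with $Q(t)\succeq\kappa^{-1}\bfI$. Every tube satisfies such a bound, so $\delta^\star_\kappa\to\delta^\star$ as $\kappa\to\infty$.

\subsection{A Polynomial-Time Algorithm}

\begin{theorem}[Synthesis]\label{thm:alg}
Under these assumptions, suppose $\delta^\star_\kappa>0$ and let $\eps\in(0,\frac12]$. A deterministic algorithm returns a radius
\[
\delta\ge(1-\eps)\tfrac2\pi\,\delta^\star_\kappa
\]
and a piecewise linear tube, certified at level $\delta^2$, which satisfies \eqref{eq:spec}. Its running time is polynomial in $n,m,T,\kappa,1/\eps$ and the input length.
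\end{theorem}

The returned tube is certified in continuous time, so no integration error is left unaccounted for.

\begin{proof}
Let $P$ denote quantities bounded by a polynomial in $n,m,T,\kappa,1/\eps$, independently of the step $h$ below. Every radius competing for $\delta^\star_\kappa$ lies in $[1/\kappa,\kappa]$. Set
\[
\theta=\tfrac2\pi e^{-\eps},\qquad \gamma=\frac{\eps}{12\kappa T},\qquad \eta=\gamma/3 .
\]
Since $\theta^2\ge1/8$, this $\gamma$ works in the proof of Theorem~\ref{thm:main}~iii) for every competing tube. These tubes are $\preceq\kappa\bfI$, so one clipping level $b$ with $e^b\le P$ also works for all of them.

Fix a rational $\delta\in[1/(4\kappa),\kappa]$ and $\sigma=\delta^2$. Let $G(t,Q,u)$ be the right-hand side of \eqref{eq:ric}, and let $\Omega=\{0\prec Q\preceq2\kappa\bfI\}$. For $Q\in\Omega$ and $|u|_\infty\le b+1$, the map $G$ is bounded, $\frac12$-H\"older in $(t,Q)$, and Lipschitz in $u$, with constants $P$.

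\emph{Step 1: a discretization that stays convex.} Write $R=R^++QKQ$, where $K=\sum r_\ell e^{-u_\ell}C_\ell^TC_\ell$ is summed over the slope channels. Let $h=T/N$ and $t_k=kh$, with $N$ a sufficiently large polynomial. Define
\begin{align*}
\Psi_k(Q,u)={}&(\bfI+hA)(Q^{-1}-hK)^{-1}(\bfI+hA)^T\\
&+hR^++h\eta\bfI .
\end{align*}
The data are evaluated at $t_k$ and rounded to accuracy $h$, keeping the coefficients of the radii nonnegative. On $\Omega$ we have $hK\preceq\frac12Q^{-1}$, the matrix $\bfI+hA$ is invertible, and
\begin{equation}\label{eq:cons}
\Psi_k(Q,u)=Q+h\big(G(t_k,Q,u)+\eta\bfI\big)+O(Ph^2).
\end{equation}
By (R1), $\Psi_k$ is monotone in $Q$.

Take two arguments $(Q_i,u_i)$, $i=0,1$, and let $Q=Q_0\gm Q_1$ and $u=(1-s)u_0+su_1$. By (R2) and (M1), $K\preceq K_0\gm K_1$ and $R^+\preceq R_0^+\gm R_1^+$. By (M1) and (M2),
\[
Q^{-1}\succeq(Q_0^{-1}-hK_0)\gm(Q_1^{-1}-hK_1)+hK .
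\]
Subtracting $hK$, inverting, and adding the remaining terms gives
\[
\Psi_k(Q,u)\preceq\Psi_k(Q_0,u_0)\gm\Psi_k(Q_1,u_1).
\]

For $\mathbf u=(u^0,\dots,u^{N-1})$ in the cube $[-b-1,b+1]^{mN}$, set $X_0=\delta^2\Sigma$ and $X_{k+1}=\Psi_k(X_k,u^k)$. Let $\calU_k$ be the set of $\mathbf u$ with $X_0,\dots,X_{k-1}\in\Omega$. By induction, $\calU_k$ is convex, and on it $X_k$ at a convex combination is at most the geometric mean of its two values. So each $z^TX_kz$ is convex on $\calU_k$.

Call $\mathbf u$ \emph{acceptable} if $X_k\preceq\frac45S(t_k)$ for all $k$, and \emph{good} if $X_k\preceq\frac12S(t_k)$ for all $k$.

\emph{Step 2: acceptable inputs give certified tubes.} Let $Q$ interpolate the $X_k$ linearly. By \eqref{eq:cons}, on $(t_k,t_{k+1})$,
\[
\dot Q\succeq G(t,Q,u^k)+(\eta-P\sqrt h)\bfI\succeq G(t,Q,u^k).
\]
Hence $Q$ is certified. Since $S$ is Lipschitz and $S\succeq\kappa^{-1}\bfI$, also $Q\preceq S$. For $k\ge1$ we have $X_k\succeq h\eta\bfI$, and both conclusions survive rounding these matrices to accuracy $h^2\eta$.

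\emph{Step 3: good inputs exist.} Suppose $\delta\le\theta\bar\delta$ for a competing radius $\bar\delta$. By (R1), the tube $\hat Q\preceq\frac4{\pi^2}S$ built from its tube satisfies \eqref{eq:slack} at level $\delta^2$, with $|u|_\infty\le b$. Let $\tilde Q$ solve
\[
\dot{\tilde Q}=G(t,\tilde Q,u(t))+3\eta\bfI,\qquad \tilde Q(0)=\delta^2\Sigma .
\]
Lemma~\ref{lem:comp} gives $\tilde Q\preceq\hat Q\preceq\frac12S$, so $\tilde Q$ is $P$-Lipschitz.

Let $u^k$ be the average of $u$ on $[t_k,t_{k+1}]$. The map $G$ is convex in $u$ for the semidefinite order. So Jensen's inequality and \eqref{eq:cons} give
\[
\tilde Q(t_{k+1})\succeq\Psi_k(\tilde Q(t_k),u^k)+h(2\eta-P\sqrt h)\bfI .
\]
The last term absorbs any change of $u^k$ of size $1/P$. By monotonicity, $X_k\preceq\tilde Q(t_k)$ for all inputs changed in this way. Thus the good inputs contain a ball of radius $1/P$.

\emph{Step 4: search.} Given $\mathbf u$ in the cube, compute $\lambda_{\max}(S(t_k)^{-1}X_k)$ to within $0.01$ for $k=0,1,\dots$, and stop at the first value above $3/4$. If there is none, $\mathbf u$ is acceptable. Otherwise $\mathbf u\in\calU_k$, and we find a unit vector $z$ with $z^TX_kz\ge0.7\,z^TS(t_k)z$. The function $\varphi=z^TX_kz$ is smooth near $\mathbf u$ and convex on $\calU_k$. So every good $\mathbf u'$ satisfies
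\[
\nabla\varphi(\mathbf u)^T(\mathbf u'-\mathbf u)\le\varphi(\mathbf u')-\varphi(\mathbf u)\le-\tfrac1{5\kappa}.
\]
A gradient computed to inverse polynomial accuracy therefore separates $\mathbf u$ from all good inputs. If it is zero, there are none.

The iterates have inverse polynomial lower bounds, so the first two derivatives of each $\Psi_k$ are polynomially bounded near them. Rounding errors thus grow by a polynomial factor per step, and polynomially many bits suffice. After polynomially many cuts, the ellipsoid method~\cite[Ch.~3]{GLS} either finds an acceptable input or shows that the good inputs contain no ball of radius $1/P$.

Run this search for each $\delta$ in a geometric grid of ratio $1+\eps$ starting at $1/(4\kappa)$, and return the largest success. By Step~3, it is at least $\theta\delta^\star_\kappa/(1+\eps)\ge(1-2\eps)\frac2\pi\delta^\star_\kappa$. Finally, replace $\eps$ by $\eps/2$.
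\end{proof}

\subsection{Matching Lower Bounds}

\begin{theorem}[Hardness]\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n,m,T,\kappa$ and the input length does either of the following, even when $\ox\equiv0$, $\Sigma=S=\bfI$, and there is no disturbance.
\begin{enumerate}[i)]
\item For a fixed $c<\pi/2$, return a number in $[\delta^\star_\kappa/c,\,\delta^\star]$ for quadratic systems with the interval mixed Jacobian.
\item For a fixed $c$, approximate within a factor $n^c$ the largest radius for which a tube satisfies \eqref{eq:spec} and the exact facet inequality \eqref{eq:facet}, for cubic systems.
\end{enumerate}
\end{theorem}

\begin{proof}
i) For a rational $k\times k$ matrix $K\succeq0$, let $\omega=\max_{s\in\{\pm1\}^k}s^TKs$. Bri\"et, Regev and Saket proved that approximating $\omega$ within any constant factor below $\pi/2$ is NP-hard~\cite[Thm.~1.3]{BRS} (stated there for $\sqrt\omega$).

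Fix a small rational $\eps>0$. Normalize $\tr K=1$, so that $1\le\omega\le k$. Replace $K$ by $(K+\frac\eps k\bfI)/(1+\eps)$. This keeps the trace and changes $\omega$ by a factor of at most $1+\eps$. Now $H=K^{-1}$ has norm at most $2k/\eps$. Consider
\[
\dot x_0=0,\qquad \dot y=-Hy+x_0\mathbf 1\mathbf 1^Ty,\qquad y\in\R^k,
\]
with $x_0$ ordered first. Take $T=\lceil\eps^{-1}\log k\rceil+1$ and $\kappa=\max\{k^2,2k/\eps\}$. The $x_0$ column of the mixed Jacobian is evaluated at $y=0$, so it vanishes. Each entry of the $(y,y)$ block has radius $\beta_0=\sqrt{Q_{00}}$.

By Cauchy--Schwarz, $|y|_1^2\le\omega\,y^THy$ for all $y$. For the constant tube $Q=\delta^2\bfI$, condition \eqref{eq:cert} reads $y^THy\ge\delta|y|_1^2$. Hence $\delta^\star_\kappa\ge1/\omega$.

Conversely, let $Q$ be any certified tube with $Q(0)=\delta^2\bfI$ and $\delta\ge(1+\eps)/\omega$. Taking $z=\bfe_0$ in \eqref{eq:cert} gives $\beta_0(t)\ge\delta$. Let $s$ attain $\omega$. The symmetric matrix $J=-H+\delta ss^T$ then lies in the interval block at all times. For $y=Ks$,
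\[
y^TJy=\omega(\delta\omega-1)\ge\eps\omega\ge\eps|y|^2,
\]
because $K\preceq\bfI$. So $J$ has a unit eigenvector $v$ with eigenvalue at least $\eps$. With $z=(0,v)$, \eqref{eq:cert} gives $\frac d{dt}z^TQz\ge2\eps\,z^TQz$. Thus $z^TQ(T)z\ge k^{-2}e^{2\eps T}>1$, violating \eqref{eq:spec}.

We have shown $1/\omega\le\delta^\star_\kappa\le\delta^\star\le(1+\eps)/\omega$. The algorithm would approximate the original $\omega$ within $c(1+\eps)^2$, which is below $\pi/2$ for small $\eps$.

ii) We use quartic gradient flows, as in~\cite{Ahmadi}. Take a graph on $n$ vertices with adjacency matrix $\Gamma$ and independence number $a$, and an integer $1\le j\le n$. With $y_i=x_i^2$, set
\[
q(x)=(j-\tfrac12)\,y^T(\bfI+\Gamma)y-|x|^4,\qquad \dot x=-\nabla q(x).
\]
By the Motzkin--Straus theorem~\cite{MS}, $\min_{|x|=1}q=(j-\frac12)/a-1$.

If $a<j$, then $\frac d{dt}|x|^2=-8q\le0$, so $Q\equiv\bfI$ is valid and the largest radius is $1$. If $a\ge j$, the ray through a minimizer is invariant, and on it $\rho=|x|$ satisfies $\dot\rho\ge2\rho^3/n$. The solution from radius $\delta$ escapes by time $n/(4\delta^2)$, so the largest radius is at most $\sqrt{n/(4T)}$. Taking $T$ to be a sufficiently large power of $n$, the algorithm would decide whether $a\ge j$.
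\end{proof}

\section{CONVEXITY WITHOUT INTERVALS}

Interval enclosures depend on the coordinates, and they ignore correlations between entries of the Jacobian. In this section, we show that the convexity is also present without them. Let $\dot x=f(x)$ be polynomial of degree $D\ge2$.

\begin{definition}
A tube is \emph{Jacobian-certified} if for a.e.\ $t$, $\dot Q\succeq JQ+QJ^T$ for all
\[
J=A\pm\big(Df(\ox+\tx)-A\big),\qquad \tx\in\calE(Q).
\]
It is \emph{complex-invariant} if no complex solution of $\dot\tx=F(t,\tx)$, started at any time, leaves the sets $\calE_\C(Q(t))=\{\tx\in\C^n:\tx^*Q(t)^{-1}\tx\le1\}$.
\end{definition}

For $D=2$, the sign $\pm$ is redundant. The first notion then covers every logarithmic norm bound taken over a set which contains the Jacobians on the ellipsoid. A complex-invariant tube is in particular invariant for real solutions, so it is a valid overapproximation.

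\begin{theorem}[Coordinate-free convexity]\label{thm:complex}
Let $f$ be polynomial of degree $D\ge2$, with no disturbance.
\begin{enumerate}[i)]
\item If $Q_0,Q_1$ are complex-invariant, so is $Q_0\gm Q_1$.
\item If $Q$ is Jacobian-certified, then $Q/(3(D-1))^2$ is complex-invariant.
\end{enumerate}
Consequently, every local maximum of $\delta$ over complex-invariant tubes satisfying \eqref{eq:spec} is global. The supremum is at least $1/(3(D-1))$ times that over Jacobian-certified tubes.
\end{theorem}

\begin{proof}
i) We use complex interpolation of analytic maps, as in~\cite{Bergh}. At each time, write $Q_0=VV^T$ and $Q_1=V\Lambda V^T$ with $\Lambda$ diagonal, so that $Q_s:=Q_0\gm Q_1=V\Lambda^sV^T$. For $0\le\operatorname{Re}\zeta\le1$, set $\alpha_\zeta=\Lambda^{-\zeta/2}V^{-1}$. It maps $\calE_\C(Q_{\operatorname{Re}\zeta})$ onto the complex unit ball.

All of these ellipsoids lie inside one fixed open ball. There is $\tau>0$ such that for $0\le t_2-t_1\le\tau$, the flow $\phi$ from $t_1$ to $t_2$ is holomorphic and bounded on this ball. For $|z|\le1$, the function
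\[
\psi(\zeta)=\alpha_\zeta(t_2)\,\phi\big(\alpha_\zeta(t_1)^{-1}z\big)
\]
is holomorphic and bounded on the strip. The invariance of $Q_0$ and $Q_1$ gives $|\psi|\le1$ on its two boundary lines. The three lines theorem gives $|\psi(s)|\le1$, so $\phi$ maps $\calE_\C(Q_s(t_1))$ into $\calE_\C(Q_s(t_2))$. Composing such steps proves i).

ii) Let $d=D-1$ and $\alpha=Q^{-1/2}$, and fix a time at which the Jacobian condition holds. The variable $z=\alpha\tx$ has the vector field
\[
v(z)=\dot\alpha\alpha^{-1}z+\alpha F(t,\alpha^{-1}z)=\textstyle\sum_{j=0}^dv_j(z),
\]
where $v_j$ is homogeneous of degree $j+1$. Put $Y=-\sym Dv(0)$ and $E_j(x)=\sym Dv_j(x)$. The Jacobian condition says that
\[
-Y\preceq\textstyle\sum_{j=1}^dE_j(x)\preceq Y\quad\text{for real }|x|\le1 .
\]

By V.~A.~Markov's inequality~\cite{Natanson}, a polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$ has $j$-th coefficient at most $c_j=d^j/j!$ in modulus. Applied along lines through the origin, this gives $|\xi^TE_j(x)\xi|\le c_j\,\xi^TY\xi$ for real $\xi$ and real $|x|\le1$.

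Let $\hat E_j$ be the symmetric $j$-linear form of $E_j$. On a Euclidean space, a symmetric multilinear form has the same norm as its restriction to the diagonal~\cite{Banach}. So $-c_jY\preceq\hat E_j(x_1,\dots,x_j)\preceq c_jY$ for real unit vectors $x_i$. Splitting each $x_i$ into real and imaginary parts, we obtain for complex arguments
\begin{equation}\label{eq:multi}
|a^T\hat E_j(x_1,\dots,x_j)b|\le c_j2^{j/2}|Y^{1/2}a||Y^{1/2}b|\textstyle\prod_i|x_i| .
\end{equation}

For $j\ge1$, the symmetric part of the Jacobian determines $v_j$, as in Korn's inequality. Indeed, $Dv_j(z)z=(j+1)v_j(z)$ and $z^T\hat E_j(a,z,\dots,z)z=z^TDv_j(z)a$, so
\[
(j+1)\,a^Tv_j(z)=2a^TE_j(z)z-z^T\hat E_j(a,z,\dots,z)z .
\]
Take $a=\bar z$ and $|z|=1/(3d)$. Then \eqref{eq:multi} gives
\[
|z^*v_j(z)|\le\frac{3(\sqrt2/3)^j}{(j+1)!}\,z^*Yz\le3\cdot4^{-j}\,z^*Yz .
\]
Since $\operatorname{Re}z^*v_0(z)=-z^*Yz$, summing yields $\operatorname{Re}z^*v(z)\le0$ on the complex sphere of radius $1/(3d)$. This is \eqref{eq:facet} for the tube $Q/(3d)^2$ in $\C^n\cong\R^{2n}$, which proves ii).

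Finally, geometric means preserve \eqref{eq:spec}, and $\log\delta$ is affine along them. Any tube that is not globally optimal is therefore a uniform limit of better ones. The comparison of suprema follows from ii).
\end{proof}

We do not claim a polynomial-time algorithm for the problem in Theorem~\ref{thm:complex}.

\section{CONCLUSION}

For ellipsoids and admissible enclosures, the hypercontrol of an embedding system can be designed by convex optimization. The adjoint feedback with a Riccati correction comes within a factor $\pi/2$ in initial radius of every other policy, independently of the dimension and the horizon. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a smaller factor.

Three questions remain. Our enclosures are symmetric about the linearization, so they do not exploit the sign of a term such as $-x^3$. Theorem~\ref{thm:hard}~ii) limits what is possible with exact offsets, but one-sided interval enclosures are not settled. The running time in Theorem~\ref{thm:alg} is polynomial in $\kappa$, and we do not know whether the dependence on the thinness of the tube can be made logarithmic. Finally, our proofs use the geometric mean of ellipsoids, and they do not cover polytopic parametopes.

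\end{document}
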